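# Polynomial-Time Joint Compute-Caching-Communication Control on Undirected Networks: Sharp Throughput Thresholds with Storage Augmentation under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-intensive service combines live streams with objects read from cached databases. Cai, Llorca, Tulino and Molisch characterized the stability region of joint computation, caching and communication (3C) control when databases may be replaced and requests are routed on arrival. Their practical replacement policies are heuristics. We study how much of this region can be attained with polynomial running time and delay, on undirected networks and for any fixed service graph $H$. The answer is governed by a number $\kappa(H)$, the value of a linear program that does not involve the network.

We give a deterministic online policy that attains a fraction $(1-\epsilon)/\kappa(H)$ when caches are enlarged by a factor depending only on $H$ and $\epsilon$. With no extra storage it attains $1/(34\kappa(H))$, provided that databases have equal sizes and each is read at a single position of the service. Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then no constant enlargement allows a fraction above $1/\kappa(H)$ if nodes may restrict which databases they cache, or above $5/\kappa(H)$ if they may not. When each function has one static input of its own, at least as large as its live inputs and outputs together, the threshold is exact in both models and equals the conductance of the service graph.

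**Index Terms.** Data-intensive services, distributed cloud, caching, network control, stability region, hardness of approximation.

## 1 Introduction

Augmented reality, object recognition and similar services process live data together with objects stored in the network. Their delivery requires a controller to decide where databases reside, where functions run, and how streams travel. These decisions are coupled. If two functions exchange a large stream, a good location for the database of one depends on the location of the database of the other.

Cai, Llorca, Tulino and Molisch [1] formulated this joint 3C problem. For a given placement they designed the flow control policy DI-DCNC. They also characterized the larger stability region $\Lambda$ available when databases can be replaced. For choosing the placements, they offered an NP-hard mixed integer program and two heuristics, and left approximation algorithms to future work. We address the resulting question: *what fraction of $\Lambda$ can an efficient controller guarantee?*

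### 1.1 Related Works

#### 1.1.1 Computation and Communication

Throughput-optimal policies are known for service chains [2], [3]. Li et al. [4] recently extended them to services described by directed acyclic graphs (DAGs). Once resource prices are given, these problems separate over clients. Shared storage destroys that separation, and these works do not control it.

#### 1.1.2 Caching and Communication

Metric data placement minimizes the total distance from requests to replicas, with each request reading one object. For equal object sizes, it admits approximation ratios $10$ [5], $8$ [6] and $1+2e$ [7]. Xie et al. [8] study caching and routing with link capacities and obtain guarantees in special cases. Kumar, Deshpande and Khuller [9] study replication for queries that read several items, minimizing the number of machines a query touches.

#### 1.1.3 Joint 3C Optimization

Poularakis et al. [10] give rounding algorithms for the static embedding of data-intensive chains. DECO [11] treats dynamic retrieval and one-step processing of stored objects. To our knowledge, no polynomial-time policy with polynomial delay was known to attain a fraction of $\Lambda$ independent of the network, and no throughput threshold was known for services that read several databases.

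### 1.2 Our Contributions

We consider undirected networks and a fixed finite library of service DAGs. As in [1], requests are routed on arrival.

1. We introduce the *scatter number* $\kappa(H)$. We show that a service can be split into single-database pieces at the loss of this factor (Lemma 1), and we evaluate it by cuts and conductance (Propositions 1 and 2).
2. We design an online policy that attains $(1-\epsilon)/\kappa$ of $\Lambda$ with a constant storage factor. It attains $1/(34\kappa)$ with the original storage if databases have equal sizes and one role each. Its replacement rate can be made arbitrarily small at the expense of delay (Theorem 1).
3. We prove a converse for every service graph, assuming the Unique Games Conjecture (UGC) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Theorem 2). Under constant storage augmentation, it matches $1/\kappa$ exactly if nodes may have permission lists or the service is data-heavy. Otherwise it matches within a factor of five.

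The new ingredients are the splitting construction and the reduction that proves it optimal. The algorithm also uses isolating cuts [12], matroid median [6], filtering and assignment rounding [13], [14], locally greedy optimization [15], Lyapunov drift [16], and batch pipelining [17]. Matching a linear program by Unique Games hardness is in the spirit of [18], and removing short cycles by sampling follows [19].

Sections 2 and 3 give the model and the benchmark. Section 4 presents the policy, Section 5 the converse, and Section 6 the conclusions. Table 1 lists the main symbols.

**Table 1. Notation**

| Symbol | Description |
|---|---|
| $\mathcal V,\ \mathcal R,\ \mathcal C$ | Nodes, resources, clients |
| $C_e,\ S_i,\ F_k$ | Resource capacity, storage capacity, database size |
| $\mathcal T,\ \mathcal P,\ \mathcal D$ | Terminals, functions, database vertices of a service |
| $b_a,\ r_u$ | Stream volume, function workload |
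| $\beta,\ \nu$ | Storage factor, maximum number of roles of a database |
| $\kappa,\ \kappa_{\rm cut},\ \Phi$ | Scatter number, cut number, conductance |

## 2 System Model

### 2.1 Cache-Enabled Network Model

The network is a connected undirected graph on $\mathcal V$, possibly with parallel links. Time is slotted and all parameters are rational. Link $e$ carries $C_e>0$ data units per slot, shared between its two directions. Node $i$ has processing capacity $C_i\ge0$ and is a *processor* if $C_i>0$. The links and processors form the set $\mathcal R$ of *resources*.

Database $k$ has size $F_k$, and node $i$ has storage $S_i$. One processor, the *cloud*, has room for all databases and always stores them. Its links may have very small capacity. A placement is a binary vector $x$, and $\mathcal V_x(k)=\{i:x_{i,k}=1\}$. For $\beta\ge1$, let $\mathcal X_\beta$ be the set of placements with

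$$\sum_k F_kx_{i,k}\le\beta S_i\qquad\text{for all } i.$$

We also consider instances with *permission lists*, in which each node may cache only the databases on its list. Such lists express, for example, data residency rules. The model of [1] has no lists. Our algorithms work with or without them.

### 2.2 Data-Intensive Service Model

A *service graph* is a connected DAG $H=(\mathcal U,\mathcal A)$ whose vertices form three nonempty classes:

- terminals $\mathcal T$, which are the live sources and the destinations;
- functions $\mathcal P$, where function $u$ has workload $r_u>0$ per request;
- database vertices $\mathcal D=\{1,\dots,M\}$, which have no incoming arcs.

Each arc $a$ carries its own stream, of volume $b_a>0$ per request. We write $\partial X$ for the arcs with exactly one end in $X$, and $b(\cdot)$ for total volume. Arc directions determine precedence only. Cuts, flows and distances in $H$ ignore them.

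A chain of $M$ functions in [1], with scaling factors $\xi_m$ and merging ratios $\zeta_m$, is a special case. Its live volumes are $\Xi_1=1$ and $\Xi_{m+1}=\xi_m\Xi_m$, and its static volumes are $\zeta_m\Xi_m$.

### 2.3 Client Model

Fix a finite library of service graphs. Client $c$ specifies a graph from the library, a node for each terminal, and a database $k_{c,m}$ for each database vertex $m$. A *role* is a pair $(H,m)$. Let $\nu$ be the largest number of roles in which one database is read. It is bounded in terms of the library, however many clients share a database.

Arrival vectors are i.i.d. over slots, with unknown mean $\lambda=(\lambda_c)$. At most $\bar A\ge1$ requests arrive in a slot.

### 2.4 Routes and Queues

An *embedding* for $c$ is a map $\pi:\mathcal U\to\mathcal V$ that sends terminals to their prescribed nodes and functions to processors. A *route* $\sigma$ adds a walk from $\pi(u)$ to $\pi(v)$ for each arc $(u,v)$. It is *valid* for $x$ if $\pi(m)\in\mathcal V_x(k_{c,m})$ for all $m$. Its load $\rho_e(\sigma)$ is the total volume or workload that it puts on resource $e$.

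Data wait in queues separate from the caches. An operation is one link traversal or one function execution. It may start in any slot after all its inputs have arrived, and it may span several slots.

Given prices $q_e\ge0$, a route costs $\sum_eq_e\rho_e(\sigma)$. With $d$ the shortest-path distance under these prices, the cheapest route for $\pi$ costs

$$\operatorname{cost}(\pi)=\sum_{a=(u,v)}b_a\,d(\pi(u),\pi(v))+\sum_{u\in\mathcal P}r_u\,q_{\pi(u)}.\tag{1}$$

## 3 Policy Space and Stability Region

### 3.1 Scattered Service Graph

Suppose that each database of a client lies on some good route, but that these routes are unrelated. The following construction measures the cost of combining them.

Take $M$ copies of $H$ and identify their corresponding terminals. Regard the result $\widehat H$ as a network whose links are the copies of arcs and whose processors are the copies of functions. A *scattered route* is a route of $H$ in $\widehat H$ that fixes the terminals and places each database vertex $m$ at its own position in copy $m$. For a distribution over scattered routes, let $b_a^{(m)}$ and $r_u^{(m)}$ be the expected loads on the $m$th copies of $a$ and $u$.

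**Definition 1.** The *scatter number* $\kappa(H)$ is the least $\kappa$ for which some distribution satisfies

$$\sum_m b_a^{(m)}\le\kappa b_a\quad(a\in\mathcal A),\qquad \sum_m r_u^{(m)}\le\kappa r_u\quad(u\in\mathcal P).\tag{2}$$

Simple paths suffice, so this is a finite linear program. For its dual, give all copies of $a$ and $u$ prices $q_a,q_u\ge0$ with

$$\sum_a b_aq_a+\sum_u r_uq_u=1.\tag{3}$$

By duality, $\kappa(H)$ is the maximum, over such prices, of the minimum cost of a scattered route.

The *cut number* is a combinatorial counterpart:

$$w_m=\min_{Y:\,Y\cap(\mathcal T\cup\mathcal D)=\{m\}}b(\partial Y),\qquad \kappa_{\rm cut}(H)=\max_{\emptyset\ne X\subseteq\mathcal U\setminus\mathcal T}\frac{\sum_{m\in X\cap\mathcal D}w_m}{b(\partial X)}.$$

**Proposition 1.** Every service graph satisfies $1\le\kappa_{\rm cut}\le\kappa\le2\kappa_{\rm cut}+3$. If $M=1$, then $\kappa=1$.

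*Proof.* See Appendix A. ∎

Call $H$ *simple* if each database vertex has exactly one arc, this arc enters a function, and no function has two such arcs. These arcs are *static* and all others are *live*. Let $\deg(u)$ be the live volume incident to $u$, and let $\partial_LX$ be the live arcs of $\partial X$. The *conductance* of $H$ is

$$\Phi(H)=\min_{\emptyset\ne X\subseteq\mathcal P}\frac{b(\partial_LX)}{\sum_{u\in X}\deg(u)}.$$

A simple service is *data-heavy* if every function $u$ has a static arc of volume at least $\deg(u)$.

**Proposition 2.** A simple service has $\kappa\le1/\Phi$. A data-heavy service has $\kappa=\kappa_{\rm cut}=1/\Phi$.

*Proof.* See Appendix A. ∎

The chains of [1] are simple. They are data-heavy when $\zeta_m\ge1+\xi_m$ for all $m$. The numerator and denominator in $\Phi$ are additive over the maximal intervals of $X$, so for a chain

$$\Phi=\min_{1\le i\le j\le M}\frac{\Xi_i+\Xi_{j+1}}{\sum_{m=i}^j(\Xi_m+\Xi_{m+1})}.\tag{4}$$

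### 3.2 Policy Space

In each slot, a policy holds one placement and assigns each new request a route valid for it. Static objects are copied into the queues immediately. The policy also schedules operations within the capacities. As in the analysis of [1], database downloads use a separate channel, and we measure their average rate. Queues are initially empty.

### 3.3 Network Stability Region

Define

$$\chi(\lambda)=\min\ \max_{e\in\mathcal R}\ \mathbb E\Big[\sum_c\lambda_c\rho_e(\sigma_c)\Big]\Big/C_e,\qquad \Lambda=\{\lambda\ge0:\chi(\lambda)\le1\}.$$

The minimum is over distributions of a placement $x\in\mathcal X_1$ together with routes $\sigma_c$ valid for it. This is the region of [1, Proposition 1], written for our networks and services. It always refers to the **original** storage capacities.

Let $\Gamma\ge1$ bound $(b(\mathcal A)+\sum_ur_u)/C_e$ over all library graphs and resources. A route with simple paths has $\rho_e/C_e\le\Gamma$. The *size* of an instance is its encoding length plus $\Gamma+\bar A$.

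**Definition 2.** A policy *attains the fraction $\theta$ with storage factor $\beta$* on a class of instances if:

- its placements lie in $\mathcal X_\beta$;
- its running time in slot $t$ is polynomial in the size and $t$;
- whenever $\lambda\in\theta\Lambda$, the expected delay until all requests of any given slot are delivered is bounded by a polynomial in the size.

The polynomials may depend on the library, $\theta$ and $\beta$. Without the delay requirement, a policy could spread an exhaustive search over exponentially many slots.

## 4 Joint 3C Control

In this section, $\kappa$ is the largest scatter number in the library. For each graph, fix an optimal solution of (2).

### 4.1 Service Splitting

Fix resource prices, and let $W_c(x)$ be the least cost of a route for $c$ that is valid for $x$.

A *task* is a pair $j=(c,m)$. It has weight $\lambda_j=\lambda_c$ and reads the single database $k_j=k_{c,m}$. Let $g_j(i)$ be the minimum of (1), with weights $(b^{(m)},r^{(m)})$ in place of $(b,r)$, over embeddings for $c$ with $\pi(m)=i$. The other database vertices may be put anywhere. Write $g_j(x)=\min_{i\in\mathcal V_x(k_j)}g_j(i)$.

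For a fixed library, these values can be found in polynomial time by enumerating embeddings. For trees, dynamic programming as in [1] suffices.

**Lemma 1 (Splitting).** For every client $c$ and placement $x$,

$$W_c(x)\le\sum_m g_{(c,m)}(x)\le\kappa W_c(x).$$

*Proof.* Let $\pi_m$ attain $g_{(c,m)}(x)$. These embeddings agree on the terminals, so together they map $\widehat H$ into the network, with links sent to shortest paths. Every scattered route becomes a route valid for $x$. Under the distribution fixed in (2), its expected cost is $\sum_mg_{(c,m)}(x)$. This proves the first inequality.

For the second, use the embedding attaining $W_c(x)$ in every task and apply (2). ∎

### 4.2 Database Placement

By Lemma 1, it suffices to minimize $\Psi(x)=\sum_j\lambda_jg_j(x)$, each term of which involves only one database. Appendix B shows that $g_j$ is, within a constant factor, a constant plus a distance in a metric depending only on the role. This gives a constant-factor starting placement.

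We then improve it by *sweeps*. A sweep visits each node $i$ once. It gives each permitted database $k$ the score $\Psi(x)-\Psi(x+(i,k))$, where $x$ is the current placement and $x+(i,k)$ adds a replica of $k$ at $i$. It then adds databases of total size at most $S_i$, chosen by a $1/2$-approximation for knapsack. This resembles the score rule of [1], but the scores are computed for the split services.

**Proposition 3.** Given prices and weights $\lambda\ge0$, a deterministic polynomial-time algorithm finds $x\in\mathcal X_\beta$ with

$$\sum_c\lambda_cW_c(x)\le\alpha\min_{x^*\in\mathcal X_1}\sum_c\lambda_cW_c(x^*)$$

in each of the following cases:

1. $\alpha=(1+24(2/3)^s)\kappa$ and $\beta=2\nu+1+s$, for any fixed integer $s\ge0$;
2. $\alpha=33\kappa$ and $\beta=1$, if databases have equal sizes and $\nu=1$.

*Proof.* See Appendix B. ∎

### 4.3 Replacement and Scheduling

Fix $\delta\in(0,1/8)$, and put $\omega=\Gamma\bar A$ and $J=\lceil|\mathcal R|\omega^2/\delta^2\rceil$. An *epoch* consists of $J$ frames of $T$ slots each.

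**Algorithm 1 (one epoch).**

1. Let $\hat\lambda$ be the empirical arrival rate of the preceding epoch, or zero in the first epoch. Set the virtual queues to $Q^0=0$.
2. For $f=1,\dots,J$, apply Proposition 3 with weights $\hat\lambda$ and prices $Q^{f-1}_e/C_e$. Let $x^f$ be the placement, and let $\sigma_c^f$ be cheapest valid routes with simple paths. Set
$$u_e^f=\sum_c\hat\lambda_c\rho_e(\sigma_c^f)/C_e,\qquad Q_e^f=\big[Q_e^{f-1}+u_e^f-(1-7\delta)\big]^+.$$
3. In frame $f$, hold $x^f$ and assign $\sigma_c^f$ to each new request of $c$.
4. At the end of the epoch, release its requests as one batch. Serve batches in order, using the pipeline of Appendix C.

### 4.4 Performance Analysis

**Theorem 1.** Fix a finite library with largest scatter number $\kappa$, and $\epsilon\in(0,1)$. On undirected networks, with or without permission lists, Algorithm 1 with suitable parameters attains:

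1. the fraction $(1-\epsilon)/\kappa$ with storage factor $2\nu+1+\lceil\log_{3/2}(48/\epsilon)\rceil$, for arbitrary database sizes;
2. the fraction $1/(34\kappa)$ with storage factor $1$, if databases have equal sizes and $\nu=1$.

In both cases, for every $T$ above a polynomial in the size, the expected delay at these rates is at most $6\omega JT$. The replacement rate is at most $\beta\sum_iS_i/T$.

*Proof.* See Appendix C. ∎

The $[O(T),O(1/T)]$ tradeoff, whose existence was shown for virtual queues in [1], is thus realized here for actual delay by an efficient policy.

## 5 Limits of Efficient Control

### 5.1 Converse

We use Khot's UGC [20]. A proof of it was recently announced [22]. We keep it as an explicit hypothesis.

**Theorem 2.** Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix any service graph $H$ and any constant $\beta\ge1$. On undirected networks with library $\{H\}$, no policy with storage factor $\beta$, even a randomized one that knows $\lambda$, attains a fixed fraction

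1. $\theta>1/\kappa(H)$ on instances with permission lists;
2. $\theta>1/\kappa_{\rm cut}(H)$ on instances without them.

This holds even for unit-size databases, $\nu=1$ and deterministic arrivals. The same bounds apply to polynomial-time algorithms that seek one placement in $\mathcal X_\beta$ with $\theta$ times the maximum throughput of a fixed placement in $\mathcal X_1$.

*Proof.* See Appendix D. ∎

The last assertion concerns the max-throughput placement problem of [1], in which throughput is the largest supportable multiple of a given rate vector.

### 5.2 The Throughput Threshold

Let $\theta^*(H)$ be the supremum of the fractions attainable for the library $\{H\}$ with some constant storage factor. Theorems 1 and 2 and Propositions 1 and 2 give the main conclusion.

**Corollary 1.** Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. On undirected networks:

- with permission lists, $\theta^*(H)=1/\kappa(H)$ for every $H$;
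- without them, $1/\kappa(H)\le\theta^*(H)\le1/\kappa_{\rm cut}(H)\le5/\kappa(H)$;
- in both models, $\theta^*(H)=\Phi(H)$ for every data-heavy $H$.

Table 2 evaluates (4). Every fraction below $\Phi$ is attainable unconditionally with a constant storage factor. For data-heavy chains this is optimal under the hypotheses of Corollary 1.

**Table 2. Conductance of service chains**

| Chain | $\Phi$ |
|---|---|
| One function | $1$ |
| Two functions | $(\Xi_1+\Xi_3)/(\Xi_1+2\Xi_2+\Xi_3)$ |
| $M$ functions, all $\xi_m=1$ | $1/M$ |
| Any length, all $\xi_m\le\xi<1$ | at least $(1-\xi)/(1+\xi)$ |
| The four services simulated in [1] | between $0.53$ and $0.61$ |

A chain that steadily compresses its data therefore admits a guarantee independent of its length. In contrast, two data-heavy functions joined by a large intermediate stream can make the threshold arbitrarily small.

**Remark 1 (Full-duplex links).** Suppose that each direction of link $e$ has its own capacity $C_e$. The resulting stability region lies between $\Lambda$ and $2\Lambda$, and our schedules remain feasible. So Theorem 1 holds with its fractions halved. The total price of capacity in Appendix D at most doubles, so Theorem 2 holds with its bounds doubled.

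## 6 Conclusions

On undirected networks, a fraction of the joint 3C stability region that depends only on the services can be attained with polynomial time, polynomial delay and constant storage augmentation. Under the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the threshold is the conductance for data-heavy services. With permission lists, it is the reciprocal of the scatter number for every service.

The exact threshold without augmentation remains open, as does the exact threshold for general services without lists. Our delay bound is a large polynomial and is not a real-time guarantee. We have not treated general directed networks or policies that postpone route selection.

## Appendix A: Properties of the Scatter Number

### A.1 An Exchange Lemma

For $Y\subseteq\mathcal U$, let $I_Y(\pi)$ be the part of (1) due to functions in $Y$ and arcs with both ends in $Y$. The following lemma allows arbitrary nonnegative weights $b,r$.

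**Lemma 2.** Let $\mathcal T\subseteq Z\subseteq\mathcal U\setminus\{m\}$. Among sets containing $m$ and disjoint from $Z$, let $Y$ minimize $b(\partial Y)$, with value $w$. Let $\pi$ be an embedding, and let $\pi':Y\to\mathcal V$ send functions to processors. Replacing $\pi$ by $\pi'$ on $Y$ increases its cost by at most

$$w\,d(\pi(m),\pi'(m))+2I_Y(\pi').$$

*Proof.* Decompose a maximum flow from $m$ to $Z$, with capacities $b$, into paths. The flow saturates $\partial Y$, and each path crosses this cut exactly once. Let $u_a$ be the end in $Y$ of $a\in\partial Y$. Truncating the paths at the cut and using the triangle inequality gives

$$\sum_{a\in\partial Y}b_a\,d(\pi(m),\pi(u_a))\le I_Y(\pi),$$

and likewise for $\pi'$. The length of $a\in\partial Y$ grows by at most

$$d(\pi(u_a),\pi(m))+d(\pi(m),\pi'(m))+d(\pi'(m),\pi'(u_a)).$$

So the cut arcs add at most $I_Y(\pi)+w\,d(\pi(m),\pi'(m))+I_Y(\pi')$. The cost inside $Y$ changes by $I_Y(\pi')-I_Y(\pi)$. Adding the two proves the claim. ∎

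### A.2 Proof of Proposition 1

Taking $X$ to be a set attaining $w_m$ shows $\kappa_{\rm cut}\ge1$.

Next let $X$ attain $\kappa_{\rm cut}$. Price the arcs of $\partial X$ at $1/b(\partial X)$ and everything else at zero, so that (3) holds. Consider a scattered route and $m\in X\cap\mathcal D$. The vertices placed in the $m$th copy of $X$ form a set $Y$ with $Y\cap(\mathcal T\cup\mathcal D)=\{m\}$. Each arc of $\partial Y$ must cross a priced link of copy $m$. The route therefore costs at least $\sum_{m\in X\cap\mathcal D}w_m/b(\partial X)$, and duality gives $\kappa\ge\kappa_{\rm cut}$.

For the upper bound, choose inclusion-minimal sets $Y_m$ attaining $w_m$. They are pairwise disjoint, because

$$b(\partial(Y\setminus Y'))+b(\partial(Y'\setminus Y))\le b(\partial Y)+b(\partial Y').$$

Take any prices satisfying (3). Let $\iota_m$ embed $H$ onto copy $m$, and let $t(u)$ be the distance in $H$ from $u$ to $\mathcal T$. Start from $\iota_1$ and successively substitute $\iota_m$ on $Y_m$. We have

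$$\operatorname{cost}(\iota_1)\le1,\qquad \sum_mI_{Y_m}(\iota_m)\le1,\qquad d(\iota_1(m),\iota_m(m))\le2t(m).$$

By Lemma 2, the resulting scattered route costs at most $3+2\sum_mw_mt(m)$. Moreover,

$$\sum_mw_mt(m)=\int_0^\infty\!\!\sum_{m:\,t(m)>s}w_m\,ds\le\kappa_{\rm cut}\int_0^\infty b(\partial\{t>s\})\,ds\le\kappa_{\rm cut}\sum_ab_aq_a\le\kappa_{\rm cut}.$$

Duality gives $\kappa\le2\kappa_{\rm cut}+3$. If $M=1$, the identity route shows $\kappa\le1$. ∎

### A.3 Proof of Proposition 2

Call an arc *inner* if both its ends are functions. Let $\mathcal A[X]$ be the arcs inside $X\subseteq\mathcal P$, and put $\vartheta=(1/\Phi-1)/2$. Since $\sum_{u\in X}\deg(u)=2b(\mathcal A[X])+b(\partial_LX)$, we have

$$b(\mathcal A[X])\le\vartheta\,b(\partial_LX).\tag{5}$$

Give each inner arc $a$ a supply $b_a$, which may enter at either of its ends. Give each live arc $a$ capacity $\vartheta b_a$, and let the terminals be sinks. A cut with function set $X$ on its source side has capacity at least the total supply, minus $b(\mathcal A[X])$, plus $\vartheta b(\partial_LX)$. By (5), all supply can be routed. A path decomposition then gives each inner arc a random path from one of its ends to a terminal.

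Place each function at its own position in the copy belonging to its database vertex, or in copy 1 if it has none. An arc that is not inner uses one copy of itself.

For an inner arc with ends $u,v$, suppose its random path starts at $u$. Follow the path to the terminal in the copy hosting $u$, and return along it in the copy hosting $v$. Then cross the arc itself in that copy.

Summed over copies, each arc $a$ has expected load at most $(1+2\vartheta)b_a$, and each function $u$ has load $r_u$. Hence $\kappa\le1/\Phi$.

Now let $H$ be data-heavy, and let $m$ feed function $u$. Send $\deg(u)$ units from $m$ to $u$, and then $b_a$ units along each live arc $a$ at $u$. Flow that reaches another function continues along that function's static arc. This respects all volumes, so $w_m\ge\deg(u)$. A set attaining $\Phi$, together with its database vertices, now shows $\kappa_{\rm cut}\ge1/\Phi$. Proposition 1 completes the proof. ∎

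## Appendix B: The Placement Algorithm

Let $\Psi^*=\min_{x\in\mathcal X_1}\Psi(x)$. By Lemma 1, it suffices to find $x$ with $\Psi(x)\le(\alpha/\kappa)\Psi^*$. Discard tasks of weight zero.

### B.1 A Metric for Each Role

For a role $(H,m)$, take $Y$ and $w$ from Lemma 2, with $Z=\mathcal T$ and weights $(b^{(m)},r^{(m)})$. Every scattered route contains a path in copy $m$ from $m$ to a terminal, so $w>0$. Let

$$h(i)=2\min\{I_Y(\pi'):\pi'(m)=i\}.$$

Since $Y$ contains no terminal, $h$ depends on the role but not on the client.

For a task $j$ of this role, let node $o_j$ minimize $g_j$, and define $D_j(i)=d(o_j,i)+h(i)/w$. We claim that

$$g_j(i)\le g_j(o_j)+wD_j(i),\qquad wD_j(i)\le4g_j(i).\tag{6}$$

The first inequality is Lemma 2. For the second, note that $h(i)\le2g_j(i)$. Let a maximum flow from $m$ to $\mathcal T$ deliver $w^t$ to terminal $t$, and let $n_t$ be the client's node for $t$. The triangle inequality along the flow paths gives $\sum_tw^td(i,n_t)\le g_j(i)$, and likewise for $o_j$. Thus $w\,d(o_j,i)\le g_j(i)+g_j(o_j)\le2g_j(i)$, proving (6).

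Write $w_j$ for the value $w$ of task $j$, and put

$$\Psi_D(x)=\sum_j\lambda_jw_j\min_{i\in\mathcal V_x(k_j)}D_j(i).$$

By (6),

$$\Psi(x)\le\Psi^*+\Psi_D(x),\qquad \min_{x\in\mathcal X_1}\Psi_D(x)\le4\Psi^*.\tag{7}$$

### B.2 Exact Storage

Matroid median asks for an independent set of facilities minimizing the weighted distance from clients to their nearest chosen facilities in a metric. It has a deterministic polynomial-time $8$-approximation [6].

Suppose $\nu=1$ and all sizes equal $F$. For each requested database $k$, take a separate copy of $(\mathcal V,d)$. Attach a facility $(i,k)$ to each permitted node $i$ by an edge of length $h(i)/w$. Put each task $j$ at $o_j$ in the copy for $k_j$, with weight $\lambda_jw_j$.

Place the copies so far apart that serving a task from another copy costs more than eight times the cloud-only solution. Allow at most $\lfloor S_i/F\rfloor$ facilities at node $i$, which is a partition matroid constraint. The $8$-approximation and (7) give $x\in\mathcal X_1$ with $\Psi(x)\le33\Psi^*$. This proves case 2.

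### B.3 A Starting Placement for General Instances

Solve the linear program

$$\min\sum_{j,i}\lambda_jw_jD_j(i)z_{ji}\quad\text{s.t.}\quad\sum_iz_{ji}=1,\quad0\le z_{ji}\le y_{i,k_j},\quad\sum_kF_ky_{i,k}\le S_i,\quad y\ge0,$$

where $y_{i,k}=0$ if $k$ is forbidden at $i$ or $F_k>S_i$. By (7), its value is at most $4\Psi^*$.

Put $\bar D_j=\sum_iD_j(i)z_{ji}$ and $N_j=\{i:z_{ji}>0,\ D_j(i)\le2\bar D_j\}$. Then $\sum_{i\in N_j}z_{ji}\ge1/2$.

Group tasks by database and role. Within each group, scan the tasks by increasing $\bar D_j$. Select a task if its set $N_j$ is disjoint from those already selected in the group. Treat each selected task as a job of size $F_{k_j}$, assigned to $N_j$ in proportion to $z_{ji}$. By disjointness, the fractional load of node $i$ is at most $2\nu\sum_kF_ky_{i,k}\le2\nu S_i$.

The rounding of [14] assigns each job to a node in its support. It increases the load of a node by at most the largest size of a job fractionally assigned there. Storing the corresponding databases thus gives a placement in $\mathcal X_{2\nu+1}$.

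Every task $j$ has a selected task $j'$ in its group with $\bar D_{j'}\le\bar D_j$ and some $i'\in N_j\cap N_{j'}$. If $j'$ is assigned to $i$, then

$$D_j(i)\le D_j(i')+D_{j'}(i')+D_{j'}(i)\le6\bar D_j.$$

By (7), $\Psi(x)\le25\Psi^*$.

### B.4 Sweeps

Let a sweep turn $x$ into $x'$, and let $x^*$ attain $\Psi^*$. Scores only decrease as replicas are added. Scores of different databases at one node add exactly, since each task reads one database. Let $V_{i,k}$ be the score when node $i$ was visited. Then

$$\Psi(x')-\Psi^*\le\Psi(x')-\Psi(x'\cup x^*)\le\sum_{i,k}x^*_{i,k}V_{i,k}\le2\big(\Psi(x)-\Psi(x')\big).$$

The last step uses the knapsack guarantee at each node. Hence $\Psi(x')-\Psi^*\le\frac23(\Psi(x)-\Psi^*)$. Each sweep raises the storage factor by at most one, so $s$ sweeps prove case 1. ∎

## Appendix C: Throughput and Delay of Algorithm 1

We prove the delay bound whenever $\alpha\chi(\lambda)\le1-8\delta$. This covers both parts of Theorem 1. For part 1, take $\alpha\le(1+\epsilon/2)\kappa$ and $\delta=\epsilon/16$. For part 2, take $\alpha=33\kappa$ and $\delta=1/272$. Write $E=JT$ and $\mu=1-7\delta$.

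### C.1 Virtual Queues

Suppose $\alpha\chi(\hat\lambda)\le\mu$. Comparing with the distribution that attains $\chi(\hat\lambda)$, Proposition 3 gives

$$\langle Q^{f-1},u^f\rangle\le\alpha\chi(\hat\lambda)\|Q^{f-1}\|_1\le\mu\|Q^{f-1}\|_1.$$

Since $|u_e^f-\mu|\le\omega$, it follows that $\|Q^f\|_2^2\le\|Q^{f-1}\|_2^2+|\mathcal R|\omega^2$. Thus $Q_e^J\le\delta J$, and

$$\frac1J\sum_fu_e^f\le\mu+\delta\qquad(e\in\mathcal R).\tag{8}$$

### C.2 Actual Queues

Let $Y\le\omega E$ be the largest total load of a batch on a resource, divided by that resource's capacity. The batch consists of at most $J|\mathcal C|$ groups, each with a common route. List the operations of each route in precedence order. There are at most $L=\max_H(|\mathcal A||\mathcal V|+|\mathcal P|)$ of them.

Split each group as evenly as possible into $K=\lceil L\omega/\delta\rceil$ slices. In round $t$, the requests of slice $i$ execute operation $t-i+1$, if it exists. A round ends when all its operations finish. All inputs of a function are therefore present before it starts.

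Within a round, different slices of a group execute different operations of their route. So a round takes at most $Y/K+J|\mathcal C|\Gamma+1$ slots. For $T\ge2(K+L)|\mathcal C|\Gamma/\delta$, the whole batch takes at most

$$(K+L)\big(Y/K+2J|\mathcal C|\Gamma\big)\le Y+2\delta E\tag{9}$$

slots.

### C.3 Random Arrivals

Let $A_{n,f,c}$ count the arrivals of $c$ in frame $f$ of epoch $n$. Define

$$X_n=\Gamma\sum_{f,c}|A_{n,f,c}-T\lambda_c|,\qquad I_n=\mathbf 1\{X_n>\delta E/\alpha\},\qquad I_0=1.$$

The variables $I_n$, $n\ge1$, are i.i.d., and $\mathbb EX_n\le\omega|\mathcal C|E/\sqrt T$. For $T\ge(4\alpha\omega^2|\mathcal C|/\delta^2)^2$, Markov's inequality gives $\Pr(I_n=1)\le\delta/(4\omega)$.

Suppose $I_{n-1}=I_n=0$. The estimate used in epoch $n$ satisfies $\Gamma\|\hat\lambda-\lambda\|_1\le X_{n-1}/E\le\delta/\alpha$. The function $\chi$ is $\Gamma$-Lipschitz in this norm, so (8) applies. Therefore

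$$Y\le(\mu+\delta)E+X_{n-1}+X_n\le(1-4\delta)E.$$

By (9), the service time $Z_n$ of batch $n$ is then at most $(1-2\delta)E$. In all cases $Z_n\le2\omega E$. Consequently,

$$Z_n/E-1\le-2\delta+2\omega(I_{n-1}+I_n).$$

Batch $n$ finishes at time $\max_{k\le n}\big(kE+\sum_{i=k}^nZ_i\big)$. The time from its release to its completion is thus at most

$$E\Big(1+2\omega+\max_{k\le n}\sum_{i=k}^n(4\omega I_i-2\delta)\Big).$$

The summands are i.i.d., with mean at most $-\delta$ and variance at most $4\omega\delta$. Kingman's inequality [23] bounds the expected supremum of a random walk with negative drift by the step variance divided by twice the absolute mean. Here that is at most $2\omega$.

Adding one epoch before release, the expected delay is at most $(2+4\omega)E\le6\omega JT$. Placements change at most once per frame, which gives the replacement bound. Finally, $J$ and both lower bounds on $T$ are polynomial in the size. ∎

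## Appendix D: Proof of the Converse

### D.1 Parameters

We use the following consequence of the UGC, proved in [21]. For each $\eta>0$ there is a modulus $R$ for which this problem is NP-hard. The input is a weighted system of equations $s(v)-s(u)=c$ over $\mathbb Z_R$, each in two distinct variables, with total weight one. One must distinguish:

- **Yes:** some labeling $s$ satisfies weight at least $1-\eta$;
- **No:** every labeling satisfies weight at most $\eta$.

List each equation in both orientations, each with half its weight. The two variables of a random equation then have the same marginal distribution $p$.

We prove both parts of Theorem 2 together.

- For part 1, let $X=\mathcal U\setminus\mathcal T$ and $\kappa_0=\kappa(H)$, and let $q$ be optimal dual prices.
- For part 2, let $X$ attain $\kappa_0=\kappa_{\rm cut}(H)$. Let $q$ equal $1/b(\partial X)$ on $\partial X$ and zero elsewhere.

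In both cases (3) holds. Call the database vertices in $X$ *active*.

We may assume $\theta>1/\kappa_0$ is rational. Choose $\epsilon>0$ with

$$(1+2\epsilon)/\theta<(1-4\epsilon)\kappa_0.\tag{10}$$

Let $b_{\min}=\min_ab_a$ and $b_\Sigma=b(\mathcal A)$, and set

$$\delta=\epsilon/b_\Sigma,\qquad L=\lceil\kappa_0/(\delta b_{\min})\rceil,\qquad\varrho=2L+3,\qquad B=2\beta M/\epsilon.$$

Choose a rational $\eta>0$ so small that

$$4\eta M^2B^2\le\epsilon,\qquad 2M\eta|\mathcal T|b_\Sigma\kappa_0/b_{\min}\le\epsilon.\tag{11}$$

These numbers, and hence $R$, are constants. Let $\Delta$ be the larger of the number of variables and a sufficiently large integer constant. Put $n=\Delta^{4\varrho+1}$. Below, "with high probability" refers to $\Delta\to\infty$.

### D.2 Random Tests

For each active $m$ and variable $v$, create $\lfloor np(v)\rfloor+n/\Delta$ *clones* of type $m$. There are at most $2n$ clones of each type.

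Generate a *test* as follows. Draw $u$ from $p$. Independently for each active $m$, draw an equation $s(v)-s(u)=c_m$ conditioned on $u$, and then a uniform type-$m$ clone $v_m$ of $v$. A given clone is drawn with probability at most $1/n$.

Generate $n\Delta$ independent tests, and divide them in order into $n/\Delta$ *blocks* of $\Delta^2$ tests. The incidence graph $\mathcal I$ joins each test to its clones and to its block. A test is *clean* if its radius-$\varrho$ ball in $\mathcal I$ induces a tree.

Given sets $\mathcal L(v,j)\subseteq\mathbb Z_R$, one for each clone $v$ and $j\in\mathbb Z_R$, call a pair (test $\tau$, index $j$) *matched* if

$$z+c_m\in\mathcal L(v_m,j)\quad\text{and}\quad z+c_{m'}\in\mathcal L(v_{m'},j)$$

for some $z\in\mathbb Z_R$ and distinct active $m,m'$.

**Lemma 3.** With high probability:

(a) Every clone has degree at most $2\Delta$, and at most $2n$ tests are not clean.

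(b) In the Yes case, some labeling satisfies all equations of all but a $2M\eta$ fraction of the tests in each block.

(c) In the No case, every family $\mathcal L$ of total size at most $2\beta MRn$ matches at most a $3\epsilon$ fraction of the pairs $(\tau,j)$.

*Proof.* (a) The degree bound follows from Chernoff's inequality and a union bound over polynomially many clones.

Consider a cycle with $t$ tests, $g$ blocks and $t-g$ clones. Each test has only one block, so $g<t$. There are at most $(M+1)^t$ patterns of blocks and clone types. For each pattern, there are at most $(n\Delta)^{t-g}\Delta^{2g}$ choices of tests. Each clone on the cycle requires two draws to coincide. Conditioned on the underlying variables, these events are independent and each has probability at most $\Delta/n$.

The expected number of cycles with $t$ tests is therefore at most $(M+1)^t\Delta^{2t}$. With high probability, at most $\Delta^{2\varrho+1}$ cycles have $t\le\varrho$. The ball of a test that is not clean contains such a cycle. All degrees are at most $\Delta^2$, so each cycle accounts for at most $2\Delta^{2\varrho}$ tests. This gives the bound $2n$.

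(b) A fixed labeling of value at least $1-\eta$ violates a test with probability at most $M\eta$. Apply Hoeffding's inequality in each block and take a union bound.

(c) We first show that any two labelings $s,s'$ of the variables satisfy

$$\Pr\big[s(v)-c=s'(v')-c'\big]\le4\eta,\tag{12}$$

where $(v,c)$ and $(v',c')$ come from independent equations at a random $u$. Define $s''(u)=s'(v')-c'$ using a random equation at each $u$. Give each variable, independently, its $s$-label or its $s''$-label with equal probability. The expected satisfied weight is at least a quarter of the probability in (12), which proves (12).

Now fix $\mathcal L$, and draw a test and a uniform $j$. The expected value of $\sum_m|\mathcal L(v_m,j)|$ is at most $2\beta M$. So one of these sets has size above $B$ with probability at most $\epsilon$.

Fix $j$ and a type $m$. Label each variable by choosing a random type-$m$ clone $v$ and a random member of $\mathcal L(v,j)$, using zero if the set is empty. Do the same independently for $m'$. By (12), the probability of a match through $m,m'$ with both sets of size at most $B$ is at most $4\eta B^2$. By (11), the expected matched fraction is at most $2\epsilon$.

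The tests are independent, so the fraction exceeds $3\epsilon$ with probability at most $\exp(-2\epsilon^2n\Delta)$. There are at most $2^{2MR^2n}$ families $\mathcal L$. A union bound finishes the proof. ∎

### D.3 The Network

For each test $\tau$ and $z\in\mathbb Z_R$, take a copy $H_{\tau,z}$ of $H$. Its arcs become links of capacity $b_a$, and its functions become processors of capacity $r_u$. Make two kinds of identification, adding processing capacities and keeping parallel links:

- Within each block, all copies of a vertex outside $X$ become one node, called a *hub*.
- For active $m$, vertex $m$ of $H_{\tau,z}$ becomes the *cache node* $(v_m,z+c_m)$, where $v_m,c_m$ belong to $\tau$.

Cache nodes and hubs of inactive database vertices have storage one. The other nodes of the copies have no storage.

There is a unit-size database $[v,j]$ for each drawn clone $v$ and each $j\in\mathbb Z_R$. There is also a unit-size database $[m,\gamma]$ for each inactive $m$ and block $\gamma$. In part 1 only, the cache nodes of $v$ are permitted just the databases $[v,\cdot]$.

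There are $N=Rn\Delta$ clients $(\tau,j)$, each issuing one request per slot. The terminals of $(\tau,j)$ are the corresponding hubs of the block $\gamma$ of $\tau$. It reads $[v_m,j]$ for active $m$ and $[m,\gamma]$ for inactive $m$. Thus $\nu=1$.

Finally, add a cloud with processing capacity $N\sum_ur_u$. Join it to each terminal hub by a link of capacity $2M\eta R\Delta^2b_\Sigma$. The network is connected and has polynomial size. From now on, assume the conclusions of Lemma 3.

### D.4 Completeness

In the Yes case, take the labeling $s$ of Lemma 3(b), and let clones inherit their labels. Store $[v,j]$ at $(v,s(v)+j)$, and store $[m,\gamma]$ at the hub of $m$ in block $\gamma$. This placement lies in $\mathcal X_1$.

If $\tau$ is satisfied and was generated from $u$, route client $(\tau,j)$ identically onto $H_{\tau,s(u)+j}$. The route is valid because $s(u)+j+c_m=s(v_m)+j$. Each copy is used at most once.

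The remaining clients place all nonterminal vertices at the cloud. Each block has at most $2M\eta R\Delta^2$ such clients, so the cloud links suffice. One fixed placement therefore supports the all-ones rate vector.

### D.5 Soundness

Price every copy of an arc $a$ at $q_a+\delta$, and every copy of a function $u$ at $q_u$. Price cloud links at $\kappa_0/b_{\min}$ and cloud processing at zero. By (3) and (11), the total price of one slot's capacity is at most

$$(1+2\epsilon)N.\tag{13}$$

**Lemma 4.** In the No case, for every $x\in\mathcal X_\beta$, at least $(1-4\epsilon)N$ clients have no valid route of cost below $\kappa_0$.

*Proof.*

**Step 1: Good clients.** Give each non-cloud node an *owner* in $\mathcal I$. The owner is the clone for a cache node, the block for a hub, and the test for any other node. The *home* of $[v,j]$ is $v$, and the home of $[m,\gamma]$ is $\gamma$.

For each replica outside the cloud, fix a shortest path in $\mathcal I$ from its home to the owner of its node, if a path exists. Call the first test on this path, if any, *spoiled*. If a replica of $[v,j]$ lies at a hub, also spoil all tests adjacent to $v$.

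There are at most $2\beta MRn$ replicas at cache nodes and at most $\beta Mn/\Delta$ at hubs. By Lemma 3(a), only $O(n)$ tests are spoiled.

A test defines bijections between the cache nodes of its clones, pairing $(v_m,z+c_m)$ with $(v_{m'},z+c_{m'})$. Consider a replica of $[v,j]$ at a cache node whose fixed path contains no block. Transport that node back along the path through these bijections, reaching some $(v,i)$. Put $i$ in $\mathcal L(v,j)$. The resulting family has total size at most $2\beta MRn$.

Call $(\tau,j)$ *good* if it is unmatched and $\tau$ is clean and unspoiled. By Lemma 3, the fraction of good clients is at least $1-3\epsilon-O(1/\Delta)\ge1-4\epsilon$.

**Step 2: Separation of replicas.** Fix a good client $(\tau,j)$ and a valid route. Its image is connected and contains a hub of the block of $\tau$. If it meets the cloud or makes more than $L$ link traversals, it costs at least $\kappa_0$. Suppose it does neither.

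A link of $H_{\tau',z}$ joins nodes whose owners are equal or adjacent to $\tau'$. Walks therefore project to $\mathcal I$ with at most two steps per link. The image projects within distance $2L+1$ of $\tau$.

Let $y_m$ be the node where the route places database vertex $m$. The home of that database is a neighbor of $\tau$. The fixed path of its replica at $y_m$ thus stays inside the radius-$\varrho$ ball, and is the unique tree path. Since $\tau$ is unspoiled, the owner of $y_m$ lies in the branch at $\tau$ that contains the home. These branches are distinct for distinct $m$.

For active $m$, the node $y_m$ is not a hub, so it is a cache node. Let $K_m$ be its component in the image after all hubs are deleted. We claim that

$$y_{m'}\notin K_m\qquad\text{for all }m'\in\mathcal D\setminus\{m\}.\tag{14}$$

Suppose instead that a hub-free walk joins $y_m$ to $y_{m'}$. Its projection avoids blocks. It also contains the tree path between the two owners, which passes through both homes and through $\tau$. Hence $m'$ is active, and both fixed paths avoid blocks.

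Consider the component of $\tau$ in the tree after blocks are deleted. Transport to $\tau$ assigns an index $z\in\mathbb Z_R$ to every cache node and every copy of $H$ in this component. The index is well defined because there are no cycles, and it is constant along hub-free walks. So $y_m$ and $y_{m'}$ have the same index $z$. Then $z+c_m\in\mathcal L(v_m,j)$ and $z+c_{m'}\in\mathcal L(v_{m'},j)$. This contradicts goodness and proves (14).

**Step 3: Cost in part 1.** Here all database vertices are active, and the hubs are exactly the copies of terminals. The permission lists force $y_m$ to be a copy of vertex $m$.

Map the image into $\widehat H$, preserving the vertex or arc of $H$ that each node or link copies. Send each hub to its terminal. Send $K_m$ and its incident links to copy $m$, and everything else to copy 1. By (14), this map is well defined. It turns the route into a scattered route of no greater cost. By the choice of $q$, that cost is at least $\kappa_0$.

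**Step 4: Cost in part 2.** For active $m$, let $Y_m$ be the set of service vertices placed in $K_m$. By (14), $Y_m\cap(\mathcal T\cup\mathcal D)=\{m\}$, so $b(\partial Y_m)\ge w_m$.

Each arc of $\partial Y_m$ must traverse a link between $K_m$ and a hub. Such a link is a copy of an arc of $\partial X$, and different $m$ give disjoint sets of such links. The route therefore costs at least

$$\sum_{m\in X\cap\mathcal D}w_m\big/b(\partial X)=\kappa_0.\qquad∎$$

### D.6 From Prices to Policies

Multiply all link and processing capacities by $1/\theta$, and suppose that a policy attains the fraction $\theta$ with storage factor $\beta$. Call a slot *finished* once all its requests have been delivered.

In the Yes case, the all-ones vector lies in $\theta\Lambda$. Let $P\ge1$ be the policy's polynomial delay bound. By Markov's inequality, the expected number of unfinished slots after $t$ slots is $O(P\log t)$.

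In the No case, Lemma 4 applies to the placement of every slot, however it was chosen. Each finished slot has consumed resources of price at least $(1-4\epsilon)\kappa_0N$. By (13), the resources available in $t$ slots have price at most $(1+2\epsilon)Nt/\theta$. By (10), at least $c_0t$ slots are unfinished, for a constant $c_0>0$.

Simulating the policy for a sufficiently large polynomial number of slots thus distinguishes the two cases with bounded error. This would give $\mathsf{NP}\subseteq\mathsf{BPP}$.

Finally, consider an algorithm that outputs one placement in $\mathcal X_\beta$ with $\theta$ times the optimal fixed-placement throughput. In the scaled Yes instance, its output supports the all-ones vector. In the scaled No instance, no placement in $\mathcal X_\beta$ does. For fixed $H$ there are polynomially many embeddings, so a multicommodity flow linear program tests which case holds. The same contradiction follows. ∎
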